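\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wid}{\mathsf d}
\newcommand{\Nq}{\mathcal N}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}
\title[Width-Optimal Convergence of RFM]{Width-Optimal Convergence of Random Feature Method in Multiple Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
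We show that independently sampled Fourier features approximate regularity classes on a bounded Lipschitz domain as well as the best linear space of almost the same dimension. For a general family of Fourier weights, which covers Sobolev, Gevrey, and mixed Sobolev classes, $N\ge(1+\eps)M$ frequencies drawn uniformly from an explicit set give, with high probability, a worst-case error of at most $1+\eps$ times the Kolmogorov $M$-width. For analytic, ultra-analytic, and bandlimited classes, the same number of frequencies drawn from an adapted law gives the width to the power $1-\eps$. The multidimensional theorem of Ming and Yu requires $N\gtrsim M\log M$ and does not give the optimal constants or exponents. Our results rest on a sampling inequality for arbitrary subspaces of trigonometric polynomials, which also applies to every analytic feature map on a parameter box. Finally, we prove that our coefficient bound has the optimal form for Sobolev balls, and that the logarithm cannot be removed for all Fourier weights.
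\end{abstract}

\maketitle

\section{Introduction}

The random feature method (RFM) draws the inner parameters of a shallow network at random and computes only the outer coefficients \cite{RR,CCEY}. As a discretization of partial differential equations (PDEs), it needs no mesh and leads to a linear least-squares problem. Its accuracy is governed by the approximation power of the random trial space.

Ming and Yu \cite[Theorem~3.2]{MY} proved spectral convergence of random Fourier features in every dimension. They draw $N\ge3M\ln(14M/\delta)$ frequencies from a leverage-score distribution and obtain, with probability $1-\delta$, the errors in the second column of Table~\ref{tab}. The event is common to all targets in a class, and one approximant serves all error norms.

The benchmark for a statement that is uniform over a class is the Kolmogorov width $\wid_M$, the worst-case error of the best $M$-dimensional space. Against this benchmark the theorem loses a logarithm in the number of features, and a constant in front of the error or in its exponent. This raises the question of how much independent sampling really costs. We show that the cost is asymptotically nothing for the classes of \cite{MY} and for many others.

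Concentration of the empirical feature operator cannot give such a result, because a sample of nearly minimal size leaves holes in frequency space. We estimate a determinant instead. It shows that a minimal sample controls all but a small fraction of the directions, and a few further samples control the rest. The stability constant obtained in this way is large, but it is outweighed by the accuracy with which a plane wave is reproduced from nearby frequencies.

\subsection{Our contributions}

We prove four results. Throughout, $0<\eps\le1$ is arbitrary and fixed.

\begin{enumerate}[leftmargin=*]
\item \emph{Kolmogorov widths with constant one.} Our main result, Theorem~\ref{thm:main}, gives the error $(1+\eps)\wid_M$ from $N\ge(1+\eps)M$ uniformly sampled frequencies. It holds for all subexponential Fourier weights with thick sublevel sets. It follows from Theorem~\ref{thm:filter}, by which a sample just above the Nyquist density acts on the domain as an ideal filter for an arbitrary frequency set.

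\item \emph{Optimal exponents for analytic and smoother classes.} Theorem~\ref{thm:adapted} gives the error $C\wid_M^{1-\eps}$ from $N\ge(1+\eps)M$ frequencies, in all norms $W^{t,p}(\Omega)$ at once, with failure probability $Ce^{-cN}$.

\item \emph{An abstract estimate for analytic features.} Theorem~\ref{thm:abstract} compares $(1+\eps)M$ random features with the first $M$ eigenfunctions of the kernel. It assumes no algebraic structure of the features and no decay law for the eigenvalues.

\item \emph{Lower bounds.} Theorem~\ref{thm:coef} shows that the logarithm in \cite{MY}, although unnecessary for the Sobolev error bound, is necessary for the accompanying coefficient bound. Proposition~\ref{prop:thin} shows that a geometric condition on the weight is needed in Theorem~\ref{thm:main}.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Worst-case errors. The radius $S_M$ is defined in \eqref{eq:nyquist}, and $\kappa,a$ refer to the Fourier weight $e^{\kappa|\xi|^a}$.}\label{tab}
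\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
Target class & \cite[Theorem~3.2]{MY} & This paper & Sampling law here\\
 & $N\ge3M\ln(14M/\delta)$ & $N\ge(1+\eps)M$ & \\
\midrule
$H^s$, error in $H^t$ & $CM^{-(s-t)/d}$ & $(1+\eps)S_M^{-(s-t)}$ & uniform on a ball\\
Gevrey, $a<1$ & $C\exp(-cM^{a/d})$ & $C\exp(-\kappa S_M^a)$ & the same law\\
Mixed Sobolev & not treated & $(1+\eps)\wid_M$ & uniform on a cross\\
Analytic, $a=1$ & $C\exp(-cM^{1/d})$ & $C\wid_M^{1-\eps}$ & adapted\\
$a>1$, or bandlimited & $C\exp(-cM^{1/d}\log M)$ & $C\wid_M^{1-\eps}$ & adapted\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{Approximation by random features.} The closest work is \cite{MY}, which builds on the leverage-score analysis of Bach \cite{Bach}. More recently, Chen, Luo, and Peng \cite{CLP} placed the squared worst-case error for general features between the kernel eigenvalues $\lambda_{N+1}$ and $16\lambda_l$, where $l\simeq N/\log(N/\delta)$. For analytic features, Theorem~\ref{thm:abstract} replaces the index $l$ by $N/(1+\eps)$, at the cost of a power $1-\eps$. Logarithmic losses also occur in the Sobolev estimates for random networks in \cite{FW,LMX}. In one dimension, \cite{MY1} has bounds without logarithms, in expectation for a fixed target and without sharp constants.

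\textbf{Random sampling and random exponentials.} Logarithmic oversampling is necessary for independent samples in general function spaces \cite[Section~6.2]{KU}, and can be avoided with dependent samples \cite{CD}. Random norming sets for polynomials are studied in \cite{XN}. For the relation between large Vandermonde determinants and subexponential Lebesgue constants, see \cite{BBCL}. The critical density for exponentials on a set is due to Landau \cite{Landau}. Random exponential systems on an interval are treated in \cite{SU,CL}. Bass and Gr\"ochenig \cite{BG} study random sampling of bandlimited functions in several variables, including the obstruction caused by holes.

\textbf{Borrowed tools.} The proofs use Fekete bases, Mahler's measure \cite{Mahler}, the counting of active constraints from scenario optimization \cite{CC}, Gaussian regularization of sampling series \cite{Qian}, discretization by a Neumann series as in \cite{FG}, and Landau's trace argument \cite{Landau}. The width asymptotics that we compute are of classical type. See \cite{BS} for Sobolev balls, and \cite{KSU,Krieg} for mixed smoothness on the torus and the cube. What is new is that independent random features attain them.

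Section~\ref{sec:abstract} states the abstract estimates, Section~\ref{sec:fourier} treats Fourier features, and Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:conclusion} concludes, and all proofs are in the appendices.

\subsection{Notation}

We fix a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge1$. Function spaces are complex. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $|\cdot|_p$ for the $\ell^p$-norm. Put $Q_r=(-r,r)^d$, $B_r=\{|\xi|\le r\}$, $\jp\xi=(1+|\xi|^2)^{1/2}$, and $e_\xi(x)=e^{i\xi\cdot x}$. The Fourier transform is $\widehat U(\xi)=(2\pi)^{-d/2}\int U(x)e^{-i\xi\cdot x}\dd x$, with inverse $f\mapsto f^\vee$. The closed unit ball of $X$ is $\mathbb B_X$. The relation $a\sim b$ means $a/b\to1$. Positive constants $C,c$ may change between occurrences. They may depend on $\eps$, on $\Omega$, and on the class, but not on $M,N,\delta$, or the target.

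\section{Approximation by analytic feature maps}\label{sec:abstract}

This section gives a sampling inequality with almost no oversampling and converts it into an approximation estimate.

\subsection{Random norming sets}

Let $\T=\R/2\pi\Z$, and let $\Pi_n$ be the space of trigonometric polynomials on $\T^D$ of degree at most $n$ in each variable.

\begin{theorem}[Random norming sets]\label{thm:norming}
Let $D\ge1$ and $0<\eps\le1$. There are $C,c>0$, depending only on $D$ and $\eps$, with the following property. For every $n\ge1$ and every subspace $W\subset\Pi_n$, there is a probability measure $\nu$ on $\T^D$ such that, if $N\ge(1+\eps)\dim W$ and $y_1,\dots,y_N$ are drawn independently from $\nu$, then with probability at least $1-Ce^{-cN}$ there is a continuous map $\beta:\T^D\to\C^N$ satisfying
\[
F(y)=\sum_{j=1}^N\beta_j(y)F(y_j),\qquad |\beta(y)|\le Ce^{\eps n}N^{-1/2}\qquad(F\in W,\ y\in\T^D).
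\]
If $W$ is spanned by characters $e^{ik\cdot y}$, then $\nu$ can be taken uniform.
\end{theorem}

The constants do not depend on $W$. We can therefore apply the theorem to spaces generated by kernel eigenfunctions, about which nothing explicit is known.

\subsection{Main abstract estimate and its interpretation}

Let $I=[-1,1]^D$, let $Y$ be a Hilbert space, and let $\phi:I\to Y$ be a continuous feature map. Define $\mathcal T:L^2(I)\to Y$ by $\mathcal Tg=\int_Ig(v)\phi(v)\dd v$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathcal T\mathcal T^*$, padded with zeros if necessary. Let $E_n(\phi)$ be the uniform distance from $\phi$ to the $Y$-valued polynomials of degree at most $n$ in each variable.

\begin{theorem}\label{thm:abstract}
Let $0<\eps\le1$ and $M,n\ge1$. There is a probability measure on $I$ with the following property. If $N\ge(1+\eps)M$ and $v_1,\dots,v_N$ are drawn independently from it, then with probability at least $1-Ce^{-cN}$ there is a linear map $g\mapsto\beta(g)\in\C^N$ such that, whenever $\|g\|_{L^2(I)}\le1$,
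\[
\Big\|\mathcal Tg-\sum_{j=1}^N\beta_j(g)\phi(v_j)\Big\|_Y\le Ce^{\eps n}\big(\lambda_{M+1}^{1/2}+E_n(\phi)\big),\qquad|\beta(g)|\le Ce^{\eps n}N^{-1/2}.
\]
The constants depend only on $D$ and $\eps$.
\end{theorem}

Appendix~\ref{app:abstract} proves both theorems.

\begin{remark}
No $M$-dimensional space has worst-case error below $\lambda_{M+1}^{1/2}$ on this class. If $\phi$ is holomorphic near $I$, its Chebyshev expansion gives $E_n(\phi)\le Ce^{-cn}$. For $0<\lambda_{M+1}<1/2$, take $n\simeq\log(1/\lambda_{M+1})$ and apply the theorem with a small multiple of $\eps$. The error is then at most $C\lambda_{M+1}^{(1-\eps)/2}$, with $C$ depending also on $\phi$. An example is $\tanh(w\cdot x+b)$, with $(w,b)$ in a box and $Y=H^t(\Omega)$.
\end{remark}

\section{Width-optimal approximation of regularity classes by random Fourier features}\label{sec:fourier}

\subsection{Target classes, widths, and coefficients}

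For a Borel weight $\omega:\R^d\to[1,\infty]$, put
\[
\|U\|_\omega=\|\omega\widehat U\|_{L^2(\R^d)},\qquad\|u\|_{X_\omega}=\inf\{\|U\|_\omega:U|_\Omega=u\}.
\]
The infimum is attained by an extension that depends linearly on $u$. The weight $\jp\xi^s$ gives $H^s(\Omega)$, and we always use this norm on $H^s(\Omega)$. The weight $e^{\kappa|\xi|^a}$ gives the class $\mathcal F_{\kappa,a}(\Omega)$ of \cite{MY}. The weight equal to $1$ on $[-S,S]^d$ and to $\infty$ elsewhere gives the bandlimited class. The Kolmogorov width is
\[
\wid_M=\inf_{\dim Z\le M}\ \sup_{u\in\mathbb B_{X_\omega}}\ \inf_{z\in Z}\|u-z\|_{L^2(\Omega)}.
\]
We define the Nyquist count of a set $K\subset\R^d$, and the radius of the ball with count $M$, by
\begin{equation}\label{eq:nyquist}
\Nq(K)=\frac{|\Omega||K|}{(2\pi)^d},\qquad S_M=2\pi\Big(\frac{M}{|\Omega||B_1|}\Big)^{1/d}.
\end{equation}

Given frequencies $\xi_1,\dots,\xi_N$, write $\Phi\alpha=\sum_j\alpha_je_{\xi_j}$. This is the complex representation of \cite{MY}. For real targets, its real part is the cosine--sine expansion with the same $N$ frequencies. If the frequencies are drawn from a Lebesgue density $q$, put
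\[
|\alpha|_\omega^2=N\sum_{j=1}^Nq(\xi_j)\omega(\xi_j)^2|\alpha_j|^2.
\]
For the reference measure proportional to $\omega^{-2}\dd\xi$, this norm is a constant multiple of $N^{1/2}$ times the coefficient norm of \cite{MY}. When the reference measure matches the class, the coefficient bound of \cite[Theorem~3.2]{MY} thus reads $|\alpha|_\omega\le C$.

\subsection{Approximation with uniform measures on frequency sets}

For $A>0$ and $0<b<1$, let $\mathcal W(A,b)$ be the set of Borel weights $\omega:\R^d\to[1,\infty)$ with
\begin{equation}\label{eq:moderate}
\omega(\xi+\zeta)\le e^{A(1+|\zeta|^b)}\omega(\xi)\qquad(\xi,\zeta\in\R^d).
\end{equation}

\begin{theorem}[Random features as an ideal filter]\label{thm:filter}
Let $0<\eps\le1$. There are $C,c,r_0>0$, depending only on $\eps,A,b,\Omega$, with the following property. Let $r\ge r_0$, and let $K,G\subset\R^d$ be nonempty bounded Borel sets with $K+Q_r\subset G$. Suppose that $\rho:=N/\Nq(G)\ge1+\eps$, and draw $\xi_1,\dots,\xi_N$ independently and uniformly from $G$. Then, with probability at least $1-C|G|e^{-c\rho r^d}$, there are linear maps $U\mapsto\alpha\in\C^N$ and $U\mapsto V\in L^2(\R^d)$, defined on $L^2(\R^d)$, such that
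\[
U-\Phi\alpha=V\ \text{ on }\Omega,\qquad\widehat V=0\ \text{ on }K,
\]
and, for all $\omega\in\mathcal W(A,b)$ simultaneously,
\[
\|V\|_\omega\le(1+Ce^{-cr})\|U\|_\omega,\qquad|\alpha|_\omega\le Ce^{2r}\|U\|_\omega.
\]
\end{theorem}

The error therefore obeys the same bounds as the error of truncating $\widehat U$ to $K$, up to the factor $1+Ce^{-cr}$. A margin $r$ of order $(\log|G|)^{1/d}$ makes the failure probability small. The following assumption says that such a margin adds little volume.

\begin{assumption}[Thick sublevel sets]\label{ass}
The weight $\omega$ belongs to some $\mathcal W(A,b)$, is continuous, tends to infinity, and has level sets of measure zero. For every $\Lambda>0$, the sets $K=\{\omega\le T\}$ satisfy
\[
|K+B_{\Lambda(\log|K|)^{1/d}}|\sim|K|\qquad(T\to\infty).
\]
\end{assumption}

For real $M>0$, define $T_M$ and $K_M=\{\omega\le T_M\}$ by $\Nq(K_M)=M$. The sampling set is
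\begin{equation}\label{eq:window}
G=K_{(1+\eps/3)M}+B_\varrho,\qquad\text{with $\varrho$ chosen so that }\Nq(G)=(1+\eps/2)M.
\end{equation}
It depends on the domain only through $|\Omega|$.

\begin{theorem}[Width-optimal approximation]\label{thm:main}
Let $\omega$ satisfy Assumption~\ref{ass}, and let $0<\eps\le1$. Let $M$ be sufficiently large in terms of $\omega,\eps,\Omega$, let $N\ge(1+\eps)M$, and let $M^{-N/M}\le\delta<1$. Draw $N$ frequencies independently and uniformly from the set \eqref{eq:window}. With probability at least $1-\delta$, there is a linear map $u\mapsto\alpha(u)$ such that $u_N=\Phi\alpha(u)$ satisfies, for all $u\in\mathbb B_{X_\omega}$,
\begin{align}
\|u-u_N\|_{L^2(\Omega)}&\le(1+\eps)\,\wid_M,\label{eq:mainerr}\\
|\alpha(u)|_\omega&\le C\exp\Big(C\Big(\frac MN\log\frac M\delta\Big)^{1/d}\Big).\label{eq:maincoef}
\end{align}
The assumption holds in the following cases, where the same $u_N$ satisfies the stated bounds.

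\emph{(1) Sobolev ball.} Let $\omega=\jp\xi^s$ with $s>0$. Then, for all $0\le t\le s$,
\[
\|u-u_N\|_{H^t(\Omega)}\le(1+\eps)S_M^{-(s-t)}.
\]
For $t<s$, the Kolmogorov $M$-width of $\mathbb B_{H^s(\Omega)}$ in $H^t(\Omega)$ is asymptotic to $S_M^{-(s-t)}$.

\emph{(2) Gevrey ball.} Let $\omega=e^{\kappa|\xi|^a}$ with $\kappa>0$ and $0<a<1$. Then $\log\wid_M\sim-\kappa S_M^a$ and, for all $t\ge0$ and $1\le p\le\infty$,
\[
\|u-u_N\|_{W^{t,p}(\Omega)}\le C_{t,p}\exp(-\kappa S_M^a).
\]

\emph{(3) Mixed Sobolev ball.} Let $d\ge2$ and $\omega(\zeta)=\prod_{i=1}^d\jp{\zeta_i}^s$ with $s>0$. Then \eqref{eq:mainerr} holds with
\[
\wid_M\sim\Big(\frac{|\Omega|}{\pi^d(d-1)!}\,\frac{(\log M)^{d-1}}M\Big)^s.
\]

In cases (1) and (2), $G$ is the ball of radius $S_{(1+\eps/2)M}$, and every $\delta\in[e^{-cN},1)$ is allowed.
\end{theorem}

Under the sampling condition $N\ge3M\ln(14M/\delta)$ of \cite{MY}, the bound \eqref{eq:maincoef} is a constant, as it is there. For $N\simeq M$ and fixed $\delta$, it is $N^{o(1)}$ when $d\ge2$ and polynomial in $N$ when $d=1$. Theorems~\ref{thm:filter} and~\ref{thm:main} are proved in Appendices~\ref{app:local}--\ref{app:main}.

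\subsection{Approximation with regularity-adapted measures}

Weights of exponential or faster growth violate \eqref{eq:moderate}. For them we use the measure of Theorem~\ref{thm:abstract}.

\begin{theorem}[Analytic, ultra-analytic, and bandlimited balls]\label{thm:adapted}
Let $\omega$ be the bandlimited weight, or let $\omega=e^\psi$, where $\psi$ is continuous, positive away from the origin, and positively homogeneous of degree $a\ge1$. Let $0<\eps\le1$, and let $M$ be sufficiently large. There is a probability measure on $\R^d$ with the following property. If $N\ge(1+\eps)M$ frequencies are drawn independently from it, then with probability at least $1-Ce^{-cN}$ there is a linear map $u\mapsto\alpha(u)$ such that
\[
\|u-\Phi\alpha(u)\|_{W^{t,p}(\Omega)}\le C_{t,p}\,\wid_M^{1-\eps},\qquad\Big(\sum_{j=1}^N\omega(\xi_j)^2|\alpha_j(u)|^2\Big)^{1/2}\le CN^{-1/2}\wid_M^{-\eps}
\]
for all $u\in\mathbb B_{X_\omega}$, $t\ge0$, and $1\le p\le\infty$.
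\end{theorem}

Appendix~\ref{app:adapted} contains the proof. Together, Theorems~\ref{thm:main} and~\ref{thm:adapted} cover every target class in \cite[Theorem~3.2]{MY}.

\begin{remark}
If any sequence of $N$-dimensional spaces achieves the error $\exp(-c_*N^{1/d})$, or $\exp(-c_*N^{1/d}\log N)$, then random Fourier features achieve it with every constant $c<c_*$. For example, let $a>1$, with $a=\infty$ in the bandlimited case. Taylor polynomials of degree less than $k$ have error at most $C^kk^{-(1-1/a)k}$ and form a space of dimension $\sim k^d/d!$. Hence random features attain $\exp(-cN^{1/d}\log N)$ for every $c<(1-1/a)(d!)^{1/d}/d$. For bandlimited targets this threshold exceeds $1/e$. The explicit constant in \cite{MY} is at most $3/(56e)$, with $M\simeq N/\log N$ in place of $N$.
\end{remark}

\section{Coefficient growth and the role of the logarithm}\label{sec:lower}

The first result of this section matches \eqref{eq:maincoef} for fixed $\delta$, up to the values of the constants, and it applies to every sampling density.

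\begin{theorem}[Lower bound for the coefficients]\label{thm:coef}
Let $\omega=\jp\xi^s$ with $s>0$, and let $\Lambda\ge1$. There are $c,M_0>0$ such that the following holds for all $N\ge M\ge M_0$ and every probability density $q$ on $\R^d$. If $N$ frequencies are drawn independently from $q$, then with probability at least $1/2$ there is $u\in\mathbb B_{H^s(\Omega)}$ for which
\[
\|u-\Phi\alpha\|_{L^2(\Omega)}\le\Lambda M^{-s/d}\quad\Longrightarrow\quad|\alpha|_\omega\ge c\exp\Big(c\Big(\frac MN\log M\Big)^{1/d}\Big).
\]
\end{theorem}

In particular, the error $CM^{-s/d}$ and the bound $|\alpha|_\omega\le C$ can hold together with high probability only if $N\gtrsim M\log M$. For weights with scattered sublevel sets, the error bound alone forces the logarithm.

\begin{proposition}[A weight that requires the logarithm]\label{prop:thin}
There is a weight $\omega$ in some $\mathcal W(A,b)$, tending to infinity, such that $\wid_M\le CM^{-1/4}$ and the following holds. For all large $N$ and every law of independent, identically distributed frequencies, with probability at least $1/2$,
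\[
\sup_{u\in\mathbb B_{X_\omega}}\ \inf_{\alpha\in\C^N}\|u-\Phi\alpha\|_{L^2(\Omega)}\ge c\Big(\frac{\log N}N\Big)^{1/4}.
\]
\end{proposition}

Both results come from holes in the sample and are proved in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

With an arbitrarily small proportion of extra features, independent Fourier features attain the Kolmogorov width of Sobolev, Gevrey, and mixed Sobolev balls up to a factor $1+\eps$. They also attain the optimal exponent for analytic and smoother balls. The PDE and eigenvalue estimates of \cite[Section~4]{MY} are expressed through best approximation errors in Sobolev norms, so the new bounds can be inserted there directly.

The results have limits. The constants and the threshold for $M$ are not uniform in $d$ or $\eps$. Dimensions are counted over $\C$, and we do not treat the randomly shifted cosine representation of \cite{MY}. In Theorem~\ref{thm:adapted}, the sampling law comes from an extremal problem and has no closed form, and both the error and the coefficient bound carry a factor $\wid_M^{-\eps}$. We do not know whether the factor in the error can always be replaced by $1+\eps$.

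\appendix

\section{Proofs for analytic feature maps}\label{app:abstract}

\subsection{Proof of the norming theorem}

We begin with two lower bounds for logarithmic means.

\begin{lemma}\label{lem:poisson}
Let $H\ne0$ be a trigonometric polynomial on $\T^\ell$ of degree at most $n$ in each variable.

(1) Let $\tau>0$, and let $Y_\tau\in\T^\ell$ have independent coordinates with the Poisson density $(1-e^{-2\tau})/|1-e^{-\tau+it}|^2$ relative to the uniform law. There is $x\in\T^\ell$ such that
\[
\E\log|H(x+Y_\tau)|\ge\log\|H\|_\infty-2n\ell\tau.
\]

(2) If $H$ has integer coefficients and $Y$ is uniform on $\T^\ell$, then $\E\log|H(Y)|\ge0$.
\end{lemma}

\begin{proof}
Define a polynomial $P$ of total degree at most $2n\ell$ by $P(e^{iy_1},\dots,e^{iy_\ell})=e^{in\sum y_k}H(y)$.

(1) Let $z$ maximize $|P|$ on the unit torus. The maximum principle for the polynomial $t\mapsto t^{2n\ell}P(z/t)$ on $|t|\le e^\tau$ gives a point $x$ with $|P(e^{-\tau+ix_1},\dots,e^{-\tau+ix_\ell})|\ge e^{-2n\ell\tau}\|H\|_\infty$. Since $\log|P|$ is subharmonic in each variable, its value at this point is at most its Poisson integral, which is $\E\log|H(x+Y_\tau)|$.

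(2) By Jensen's formula, the mean of $\log|P|$ in the last variable is at least the logarithm of the modulus of the leading coefficient. That coefficient is a nonzero integer polynomial in the other variables. The claim follows by induction on $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norming}]
We may assume $m:=\dim W\ge1$. Put $\gamma=\eps/3$ and $\eta=\eps/4$.

\emph{Step 1: choice of constants.} Apply Lemma~\ref{lem:poisson}(1) to a nonzero $F\in\Pi_n$, with $\tau=\gamma/(4D)$. The nonnegative variable $\log(\|F\|_\infty/|F(x+Y_\tau)|)$ has mean at most $\gamma n/2$, so it is at most $\gamma n$ with probability at least $1/2$. The density of $Y_\tau$ is bounded in terms of $D$ and $\eps$. Hence there is $p_0=p_0(D,\eps)\in(0,1)$ such that, for $z$ uniform on $\T^D$,
\begin{equation}\label{eq:smallball}
\Pro\big(|F(z)|\ge e^{-\gamma n}\|F\|_\infty\big)\ge p_0\qquad(F\in\Pi_n).
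\end{equation}
Fix $\theta\in(0,\eta/32]$ with $8\theta\log(e/(2\theta))\le p_0\eta/8$.

\emph{Step 2: a sample of size $m$ has few small singular values.} Choose $m$ points that maximize the modulus of the interpolation determinant of $W$, and let $f_1,\dots,f_m$ be the associated Lagrange basis. Maximality gives $\|f_l\|_\infty\le1$. If $W$ is spanned by characters, take those as the basis instead. In both cases,
\begin{equation}\label{eq:basis}
\Big\|\sum_lc_lf_l\Big\|_\infty\le\sqrt m\,|c|\qquad(c\in\C^m).
\end{equation}
For $\mathbf y\in(\T^D)^m$, the matrix $\mathbf A(\mathbf y)=(f_l(y_i))_{i,l}$ has norm at most $m$. Define $\sigma$ by $m/\sigma=m^{1/\theta}e^{\gamma n}$, and let $k(\mathbf y)$ be the number of singular values of $\mathbf A(\mathbf y)$ below $\sigma$. Then
\begin{equation}\label{eq:defect}
k(\mathbf y)\,(\gamma n+\theta^{-1}\log m)\le m\log m-\log|\det\mathbf A(\mathbf y)|.
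\end{equation}
The function $k$ is invariant under permutations of the points. Replacing one point is a perturbation of rank at most one, and so changes $k$ by at most one.

We claim that there are a law $\nu_0$ on $\T^D$ and a number $J=J(D,\eps)$ such that
\begin{equation}\label{eq:meandefect}
\E\,k(\mathbf y)\le2\theta m+\sqrt{Jm}\qquad\text{for $\mathbf y$ with law }\nu_0^{\otimes m}.
\end{equation}
In the character case, $\det\mathbf A$ is a nonzero trigonometric polynomial with integer coefficients. Lemma~\ref{lem:poisson}(2) and \eqref{eq:defect} give $\E k\le\theta m$ with $\nu_0$ uniform.

In the general case, $\det\mathbf A$ has supremum norm one and degree at most $n$ in each of its $Dm$ variables. Now take $\tau=\gamma\theta/(2D)$, and let $\mu_x$ be the law of $x+Y_\tau$ on $\T^D$. Lemma~\ref{lem:poisson}(1) gives $x_1,\dots,x_m$ such that $\E\log|\det\mathbf A|\ge-\gamma\theta nm$ under $\bigotimes_i\mu_{x_i}$. By \eqref{eq:defect}, $\E k\le\theta m$ under this product law.

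The map $x\mapsto\mu_x$ is continuous in total variation. Hence there is a set of $J=J(D,\eps)$ points of $\T^D$ that contains, for each $i$, a point $x_i'$ with $\mu_{x_i'}$ within total variation distance $\theta$ of $\mu_{x_i}$. Coupling coordinate by coordinate gives $\E k\le2\theta m$ under $\bigotimes_i\mu_{x_i'}$.

Put $\nu_0=m^{-1}\sum_i\mu_{x_i'}$ and $m_x=\#\{i:x_i'=x\}$. Among $m$ independent draws from this mixture, the number $m_x'$ taken from the component $\mu_x$ is binomial with mean $m_x$. These draws can be coupled with $\bigotimes_i\mu_{x_i'}$ so that, after a permutation, at most $\sum_x(m_x-m_x')_+$ points differ. The mean of this number is at most $\sum_x\sqrt{m_x}\le\sqrt{Jm}$, which proves \eqref{eq:meandefect}.

Set $\nu=(1-\eta)\nu_0+\eta\,\mathrm{Unif}$, which is uniform in the character case. Let $N\ge\max\{(1+\eps)m,J/\theta^2\}$, and label each draw by its component in this mixture. Outside an event of probability $2e^{-\eta^2N/2}$, the number $N'$ of draws from the second component lies in $[\eta N/2,3\eta N/2]$. Then $N-N'\ge m$. Condition on such labels, and let $\mathbf y$ consist of the first $m$ draws from the first component. The bounded differences inequality \cite{McD} states that $\Pro(k\ge\E k+t)\le e^{-2t^2/m}$. With $t=\theta N$, it gives $k:=k(\mathbf y)\le4\theta N$ outside an event of probability $e^{-2\theta^2N}$.

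\emph{Step 3: the uniform draws control the remaining directions.} Condition also on such a $\mathbf y$. Let $W_0\subset W$ be the $k$-dimensional space that corresponds to the right singular vectors with singular value below $\sigma$. Let $z_1,\dots,z_{N'}$ be the draws from the second component. We show that, outside an event of probability $e^{-p_0\eta N/8}$,
\begin{equation}\label{eq:bad}
\|F\|_\infty\le2e^{\gamma n}\max_j|F(z_j)|\qquad(F\in W_0).
\end{equation}
Assume $k\ge1$, and consider the polyhedron
\[
\mathcal C=\{F\in W_0:|\operatorname{Re}F(z_j)|\le1,\ |\operatorname{Im}F(z_j)|\le1\text{ for all }j\}.
\]
A nonzero trigonometric polynomial vanishes only on a null set, and $N'\ge k$. Thus, almost surely, no nonzero $F\in W_0$ vanishes at all $z_j$, and $\mathcal C$ is bounded. If \eqref{eq:bad} fails, then by convexity some vertex $F$ of $\mathcal C$ has $\|F\|_\infty>2e^{\gamma n}$.

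A vertex is the unique solution of $2k$ of the $4N'$ equations $\operatorname{Re}F(z_j)=\pm1$, $\operatorname{Im}F(z_j)=\pm1$. Fix a choice of $2k$ equations. Its solution $F$, when unique, depends on at most $2k$ of the points. If $\|F\|_\infty>2e^{\gamma n}$, then by \eqref{eq:smallball} each other point independently has $|F(z_j)|>2$ with probability at least $p_0$, in which case $F\notin\mathcal C$. Since $2k\le8\theta N\le\eta N/4$, the probability that \eqref{eq:bad} fails is at most
\[
\binom{4N}{2k}(1-p_0)^{N'-2k}\le\Big(\frac e{2\theta}\Big)^{8\theta N}e^{-p_0\eta N/4}\le e^{-p_0\eta N/8}.
\]

\emph{Step 4: combination.} Let $F\in W$ have modulus at most one at all $N$ sample points. Split its coefficient vector orthogonally as $c=c'+c''$, so that $F=F'+F''$ with $F'\in W_0$. Then $\sigma|c''|\le|\mathbf Ac''|\le|\mathbf Ac|\le\sqrt m$, and \eqref{eq:basis} gives $\|F''\|_\infty\le m/\sigma$. By \eqref{eq:bad}, $\|F'\|_\infty\le2e^{\gamma n}(1+m/\sigma)$. Therefore
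\begin{equation}\label{eq:maxnorming}
\|F\|_\infty\le\Lambda\max_{j\le N}|F(y_j)|\quad(F\in W),\qquad\Lambda:=5m^{1/\theta}e^{2\gamma n}.
\end{equation}
Adding the three failure probabilities, we find $c_0>0$ and an integer $N_0\ge(4\log2)/c_0$, depending only on $D$ and $\eps$, such that \eqref{eq:maxnorming} fails with probability at most $e^{-c_0N}$ whenever $N\ge N_1:=\max\{\lceil(1+\eps)m\rceil,N_0\}$.

\emph{Step 5: Euclidean normalization.} For $N<N_0$ the theorem is vacuous if $C$ is large. Otherwise $N\ge N_1$, and we take $\ell=\lfloor N/N_1\rfloor$ disjoint blocks of $N_1$ sample points. The probability that \eqref{eq:maxnorming} fails for at least half of the blocks is at most $2^\ell e^{-c_0N_1\ell/2}\le e^{-c_0N/8}$. Outside this event,
\[
\sum_{j=1}^N|F(y_j)|^2\ge\frac{N}{4N_1\Lambda^2}\|F\|_\infty^2\qquad(F\in W).
\]
Since $m\le(2n+1)^D$, we have $2N_1^{1/2}\Lambda\le Ce^{\eps n}$. The functional $(F(y_j))_j\mapsto F(y)$ is thus well defined and has norm at most $Ce^{\eps n}N^{-1/2}$. Let $\beta(y)$ be the vector of least norm that represents it. This vector depends linearly on $(f_l(y))_l$, and hence continuously on $y$.
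\end{proof}

\subsection{Proof of the abstract estimate}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Choose a polynomial $\phi_n$ of degree at most $n$ in each variable with $\sup_I\|\phi-\phi_n\|\le2E_n(\phi)$. Choose an orthogonal projection $P$ of rank at most $M$ with $\|(1-P)\mathcal T\|=\lambda_{M+1}^{1/2}$. Put $\Delta=\lambda_{M+1}^{1/2}+E_n(\phi)$.

For a unit vector $z\in Y$, the polynomial $v\mapsto\langle(1-P)\phi_n(v),z\rangle$ has $L^2(I)$-norm at most $C\Delta$. Expansion in Legendre polynomials shows that its supremum is at most $(n+1)^D$ times this norm. Hence
\[
\sup_I\|\phi-P\phi_n\|\le C(n+1)^D\Delta.
\]
The functions $y\mapsto\langle P\phi_n(\cos y),z\rangle$, where $z\in Y$ and the cosine acts on each coordinate, form a subspace of $\Pi_n$ of dimension at most $M$. Apply Theorem~\ref{thm:norming} to it with $\eps/2$, and put $v_j=\cos y_j$. On the resulting event, there is a continuous $\beta:I\to\C^N$ with
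\[
P\phi_n(v)=\sum_j\beta_j(v)P\phi_n(v_j),\qquad|\beta(v)|\le Ce^{\eps n/2}N^{-1/2}.
\]
It follows that
\[
\Big\|\phi(v)-\sum_j\beta_j(v)\phi(v_j)\Big\|\le(1+|\beta(v)|_1)\sup_I\|\phi-P\phi_n\|\le Ce^{\eps n}\Delta.
\]
Integrating against $g$ proves the theorem with $\beta(g)=\int_Ig(v)\beta(v)\dd v$.
\end{proof}

\section{Proofs for random Fourier features}

\subsection{Local reproduction of plane waves}\label{app:local}

Write $\Omega_h=\Omega+Q_h$. Since $|\partial\Omega|=0$, we can fix $h\in(0,1]$ with $|\Omega_{3h}|\le(1+\eps/8)|\Omega|$.

\begin{lemma}\label{lem:local}
In the setting of Theorem~\ref{thm:filter}, with probability at least $1-C|G|e^{-c\rho r^d}$ there is a Borel map $\mathbf a=(a_j):K\to\C^N$ such that, for all $\xi\in K$:
\begin{enumerate}
\item $a_j(\xi)=0$ unless $|\xi_j-\xi|_\infty\le r$;
\item $|\mathbf a(\xi)|_1\le Ce^r$ and $|\mathbf a(\xi)|\le Ce^r\rho^{-1/2}$;
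\item $R_\xi:=e_\xi-\sum_ja_j(\xi)e_{\xi_j}$ satisfies $|R_\xi|\le Ce^{-cr}$ on $\Omega_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\lfloor(r-1)/\pi\rfloor$, with $r_0$ so large that $n\ge1/h$. Put $\Gamma=n^{-1}\Z^d\cap\Omega_{2h}$. The cubes $\gamma+[0,1/n)^d$, $\gamma\in\Gamma$, are disjoint subsets of $\Omega_{3h}$, so
\[
\#\Gamma\le(1+\eps/8)|\Omega|n^d.
\]
Let $W$ be the span of the functions $\xi\mapsto e^{i\gamma\cdot\xi}$, $\gamma\in\Gamma$, on the period cell $\mathcal Q=[-\pi n,\pi n)^d$. Fix an integer $L$ with $\Omega_{3h}\subset Q_L$. In the variable $\xi/n\in\T^d$, the space $W$ is a subspace of $\Pi_{Ln}$ spanned by characters.

For $g(\xi)=e^{-|\xi|^2/n}$, Poisson summation gives
\[
\sum_{k\in\Z^d}g(\xi+2\pi nk)e^{ix\cdot(\xi+2\pi nk)}=(4\pi n)^{-d/2}\sum_{\gamma\in n^{-1}\Z^d}e^{-n|x-\gamma|^2/4}e^{i\gamma\cdot\xi}.
\]
Let $\xi\in\mathcal Q$ and $x\in\Omega_h$. The terms with $k\ne0$ contribute at most $Ce^{-\pi^2n}$. The terms with $\gamma\notin\Gamma$ have $|x-\gamma|\ge h$, and they contribute at most $Ce^{-nh^2/8}$. Put $c_1=h^2/8$. For every $x\in\Omega_h$ there is thus $F_x\in W$ with
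\begin{equation}\label{eq:gauss}
|g(\xi)e^{ix\cdot\xi}-F_x(\xi)|\le Ce^{-c_1n}\qquad(\xi\in\mathcal Q).
\end{equation}

Consider the cells $z+[0,1)^d$, $z\in\Z^d$, that meet $K$. They are disjoint subsets of $G$, so there are at most $|G|$ of them, and each satisfies $z+\mathcal Q\subset G$. It suffices to construct $\mathbf a$ on one cell with failure probability $Ce^{-c\rho r^d}$. Translating all frequencies by $-z$ multiplies all plane waves by $e_{-z}$, so we may assume $z=0$.

The number $N'$ of frequencies in $\mathcal Q$ is binomial with mean $\rho|\Omega|n^d$. By Chernoff's inequality, outside an event of probability $e^{-c\rho n^d}$,
\[
N'\ge(1-\eps/8)\rho|\Omega|n^d\ge(1+\eps/2)\,\#\Gamma.
\]
Given their indices, these frequencies are independent and uniform in $\mathcal Q$. Apply Theorem~\ref{thm:norming} with the parameter $\min\{\eps/2,c_1/(2L)\}$. Outside a further event of probability $Ce^{-c\rho n^d}$, we obtain a continuous $\beta$, supported on these indices, with
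\[
F(\xi)=\sum_j\beta_j(\xi)F(\xi_j)\quad(F\in W),\qquad|\beta(\xi)|\le Ce^{c_1n/2}(N')^{-1/2}.
\]
In particular, $|\beta(\xi)|_1\le Ce^{c_1n/2}$. For $\xi\in[0,1)^d$, put $a_j(\xi)=\beta_j(\xi)g(\xi_j)/g(\xi)$. Since $g(\xi)\ge e^{-d}$, assertions (1) and (2) follow. Taking $F=F_x$ and using \eqref{eq:gauss}, we get
\[
|R_\xi(x)|\le C(1+|\beta(\xi)|_1)e^{-c_1n}\le Ce^{-c_1n/2},
\]
which is (3).
\end{proof}

\subsection{Proof of the filter theorem}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Work on the event of Lemma~\ref{lem:local}, and fix $b'\in(b,1)$. Choose a cutoff $\chi$ that equals one on $\Omega$, is supported in $\Omega_h$, and has Gevrey order $s'\in(1,1/b')$. Such a function satisfies $|\widehat\chi(z)|\le Ce^{-c|z|^{1/s'}}$ \cite[Theorem~1.6.1]{Rodino}, and therefore $|\widehat\chi(z)|\le Ce^{-|z|^{b'}}$. For $f\in L^2(\R^d)$, define
\[
\mathcal Af=(2\pi)^{-d/2}\int_Kf(\xi)\mathbf a(\xi)\dd\xi,\qquad(\mathcal Rf)(\zeta)=(2\pi)^{-d/2}\int_Kf(\xi)\,\widehat{\chi R_\xi}(\zeta)\dd\xi.
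\]
By the definition of $R_\xi$,
\begin{equation}\label{eq:onestep}
(1_Kf)^\vee=\Phi\mathcal Af+(\mathcal Rf)^\vee\qquad\text{on }\Omega.
\end{equation}

\emph{The operator $\mathcal R$ is small.} We have $\widehat{\chi R_\xi}(\zeta)=\widehat\chi(\zeta-\xi)-\sum_ja_j(\xi)\widehat\chi(\zeta-\xi_j)$. Lemma~\ref{lem:local} therefore gives $|\widehat{\chi R_\xi}(\zeta)|\le H(\zeta-\xi)$, where
\[
H(z)=C\min\big\{e^{-cr},\ \exp\big(r-(|z|-\sqrt d\,r)_+^{b'}\big)\big\}.
\]
Put $Z=(8r)^{1/b'}$, which exceeds $2\sqrt d\,r$ if $r_0$ is large. For $|z|\ge Z$,
\[
(|z|-\sqrt d\,r)^{b'}\ge|z|^{b'}/2\ge2r+|z|^{b'}/4.
\]
Since $Z^b=o(r)$, we obtain, with a smaller $c$ in the last term,
\[
\int H(z)e^{A(1+|z|^b)}\dd z\le CZ^de^{AZ^b-cr}+Ce^{-r}\int e^{A|z|^b-|z|^{b'}/4}\dd z\le Ce^{-cr}.
\]
By \eqref{eq:moderate} and Young's inequality, $\|\omega\mathcal Rf\|_2\le Ce^{-cr}\|\omega f\|_2$ for every $\omega\in\mathcal W(A,b)$, including $\omega=1$. Enlarge $r_0$ so that this factor is at most $1/2$.

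\emph{Construction.} Put
\[
f=\sum_{k\ge0}\mathcal R^k\widehat U,\qquad\alpha=\mathcal Af,\qquad V=(1_{K^c}f)^\vee.
\]
These depend linearly on $U$ and do not depend on $\omega$. Since $\widehat U=f-\mathcal Rf$, identity \eqref{eq:onestep} gives $U-\Phi\alpha=V$ on $\Omega$. Moreover,
\[
\|V\|_\omega\le\|\omega f\|_2\le(1+Ce^{-cr})\|U\|_\omega.
\]

\emph{Coefficients.} The function $a_j$ is supported in a cube of volume $(2r)^d$, on which $\omega(\xi_j)\le Ce^{A(\sqrt d\,r)^b}\omega(\xi)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:local}(2) give
\[
\sum_j\omega(\xi_j)^2|\alpha_j|^2\le Cr^de^{2A(\sqrt d\,r)^b}\int_K|\omega f|^2|\mathbf a|^2\dd\xi\le Ce^{4r}\rho^{-1}\|U\|_\omega^2.
\]
Since $Nq(\xi_j)=N/|G|=\rho|\Omega|/(2\pi)^d$, this is the bound for $|\alpha|_\omega$.
\end{proof}

\subsection{Proof of the width-optimal approximation theorem}\label{app:main}

The lower bound for the widths follows Landau's argument.

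\begin{lemma}\label{lem:landau}
Under Assumption~\ref{ass}, for every $0<\eta<1$ and all large $M$, we have $\wid_M\ge(1-\eta)/T_{(1+\eta)M}$.
\end{lemma}

\begin{proof}
Let $K=K_{(1+\eta)M}$. On $L^2(K)$, the quadratic form $\|f^\vee\|_{L^2(\Omega)}^2$ is given by the integral operator with kernel $(2\pi)^{-d/2}\widehat{1_\Omega}(\xi-\zeta)$. Its eigenvalues $\mu_j\in[0,1]$ satisfy
\[
\sum_j\mu_j=\Nq(K),\qquad\sum_j\mu_j^2=(2\pi)^{-d}\int|\widehat{1_\Omega}(z)|^2\,|K\cap(K+z)|\dd z.
\]
For fixed $z$, we have $|K|\ge|K\cap(K+z)|\ge2|K|-|K+B_{|z|}|\sim|K|$. Dominated convergence and Plancherel's identity give $\sum\mu_j^2\sim\Nq(K)$. Consequently,
\[
\sum_{\mu_j<1-\eta}\mu_j\le\eta^{-1}\sum_j\mu_j(1-\mu_j)=o(M),
\]
and more than $M$ eigenvalues are at least $1-\eta$ when $M$ is large. Given a subspace $Z\subset L^2(\Omega)$ of dimension at most $M$, the span of the corresponding eigenfunctions contains $f\ne0$ such that $u=f^\vee|_\Omega$ is orthogonal to $Z$. Then
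\[
\operatorname{dist}(u,Z)=\|u\|_{L^2(\Omega)}\ge(1-\eta)\|f\|_2\ge(1-\eta)\|u\|_{X_\omega}/T_{(1+\eta)M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $K=K_{(1+\eps/3)M}$. The ratio $\rho=N/\Nq(G)$ satisfies $\rho\ge1+\eps/3$ and $\rho\ge N/(2M)$. We apply Theorem~\ref{thm:filter} with $\eps/3$ and
\[
r=r_1+C_1\Big(\frac MN\log\frac M\delta\Big)^{1/d}.
\]
Since $|G|\le CM$, we can fix $r_1\ge r_0$ and $C_1$ so that the failure probability is at most $\delta$ and the factor $1+Ce^{-cr}$ is at most $1+\eps/3$. The condition on $\delta$ gives $r\le r_1+C_1(2\log M)^{1/d}$. Assumption~\ref{ass} implies that the radius in \eqref{eq:window} satisfies $\varrho/(\log M)^{1/d}\to\infty$. Hence $\sqrt d\,r\le\varrho$ for large $M$, and $K+Q_r\subset G$ as required.

For $u\in\mathbb B_{X_\omega}$, let $U$ be its extension of least norm, and let $\alpha(u)$ and $V$ be given by Theorem~\ref{thm:filter}. Then \eqref{eq:maincoef} holds, and
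\begin{equation}\label{eq:V}
u-u_N=V|_\Omega,\qquad\widehat V=0\text{ on }K,\qquad\|V\|_\omega\le1+\eps/3.
\end{equation}
Thus $\|u-u_N\|_{L^2(\Omega)}\le(1+\eps/3)/T_{(1+\eps/3)M}$. Lemma~\ref{lem:landau} with $\eta=\eps/3$ gives \eqref{eq:mainerr}, because $(1+\eps/3)/(1-\eps/3)\le1+\eps$.

The sampled space has dimension at most $N$, so the estimate just obtained also bounds $\wid_N$. Together with Lemma~\ref{lem:landau}, this shows that for every $0<\eta<1$ and all large $M$,
\begin{equation}\label{eq:twosided}
\frac{1-\eta}{T_{(1+\eta)M}}\le\wid_M\le\frac{1+\eta}{T_{(1-\eta)M}}.
\end{equation}

\emph{Common preparation for (1) and (2).} Condition \eqref{eq:moderate} follows from $\jp{\xi+\zeta}\le\sqrt2\jp\xi\jp\zeta$ and $|\xi+\zeta|^a\le|\xi|^a+|\zeta|^a$. The sublevel sets are the balls $K_M=B_{S_M}$, so Assumption~\ref{ass} holds. Here $\varrho$ is a fixed positive multiple of $M^{1/d}$. If $\delta\ge e^{-cN}$, then $\frac MN\log\frac M\delta\le\log M+cM$, so $\sqrt d\,r\le\varrho$ still holds when $c$ is small.

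\emph{Proof of (1).} By \eqref{eq:V},
\[
\|u-u_N\|_{H^t(\Omega)}\le\|\jp\cdot^t\widehat V\|_2\le(1+\eps)S_M^{-(s-t)}.
\]
Let $\sigma_j(s,t)$ be the singular values of the embedding $H^s(\Omega)\to H^t(\Omega)$, so that the $M$-width is $\sigma_{M+1}(s,t)$. Put $x_j(s,t)=\log(\sigma_j(s,t)S_j^{s-t})$. Since $\eps$ is arbitrary, the error bound gives $\limsup_jx_j(s,t)\le0$ for all $0\le t<s$. By \eqref{eq:twosided}, $x_j(s,0)\to0$ for all $s>0$.

Let $0<t<s$. Horn's inequality \cite{Horn} states that $\prod_{j\le n}\sigma_j(PP')\le\prod_{j\le n}\sigma_j(P)\sigma_j(P')$ for compact operators $P,P'$. It gives
\[
\sum_{j\le n}x_j(s,t)\ge\sum_{j\le n}\big(x_j(s,0)-x_j(t,0)\big)=o(n).
\]
With the bound on the upper limit, this yields $\sum_{j\le n}|x_j(s,t)|=o(n)$. Suppose that $x_n(s,t)\le-\eta<0$ for infinitely many $n$. Since $\sigma_j$ decreases, we then have $x_j(s,t)\le-\eta/2$ for $n\le j\le(1+\eta')n$, with a fixed $\eta'>0$. This is a contradiction, so $x_j(s,t)\to0$.

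\emph{Proof of (2).} The asymptotics of $\log\wid_M$ follow from \eqref{eq:twosided}. The radius of $K$ is $S=(1+\eps/3)^{1/d}S_M$. By \eqref{eq:V}, for every $\ell\ge0$,
\[
\|u-u_N\|_{H^\ell(\Omega)}\le2\sup_{|\xi|\ge S}\jp\xi^\ell e^{-\kappa|\xi|^a}\le C_\ell\exp(-\kappa S_M^a).
\]
Sobolev embedding gives the bounds in $W^{t,p}(\Omega)$.

\emph{Proof of (3).} Condition \eqref{eq:moderate} holds as in (1). The level sets are null because $\omega$ is real analytic and nonconstant. Let $v_k(L)$ be the volume of $\{\zeta\in\R^k:\prod_i\jp{\zeta_i}\le L\}$, and put $v_0=1$. From $v_1(L)=2(L^2-1)_+^{1/2}$ and $v_{k+1}(L)=\int_\R v_k(L/\jp t)\dd t$, induction gives
\[
v_k(L)\sim\frac{2^k}{(k-1)!}L(\log L)^{k-1}\qquad(k\ge1).
\]
A point $\zeta$ lies in $\{\omega\le L^s\}+[-\ell,\ell]^d$ exactly when the point with coordinates $(|\zeta_i|-\ell)_+$ lies in $\{\omega\le L^s\}$. The volume of this enlarged set is therefore
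\[
\sum_{k=0}^d\binom dk(2\ell)^{d-k}v_k(L).
\]
It is asymptotic to $v_d(L)$ when $\ell=o(\log L)$. Since $d\ge2$, this proves Assumption~\ref{ass}. Finally, $T_M=L^s$ with $M=(2\pi)^{-d}|\Omega|v_d(L)$, and \eqref{eq:twosided} gives the stated asymptotics.
\end{proof}

\subsection{Proof for regularity-adapted measures}\label{app:adapted}

\begin{proof}[Proof of Theorem~\ref{thm:adapted}]
The space $X_\omega$ is infinite-dimensional and embeds compactly in $L^2(\Omega)$. Hence $0<\wid_M<1$ for large $M$. Put $k=\lceil\log(1/\wid_M)\rceil$, $\eta=\eps/8$, and $I=[-1,1]^d$.

\emph{A polynomial substitute for the weight.} If $\omega=e^\psi$, put $\kappa=\min_{|v|_\infty=1}\psi(v)$ and $L=(k/\kappa)^{1/a}$, so that $\psi(Lv)=k\psi(v)/\kappa$. By the Weierstrass theorem, there is a real polynomial $P$, independent of $M$, with $e^{-\eta}e^{-\psi/\kappa}\le P\le e^{-\psi/\kappa}$ on $I$. In the bandlimited case, put $L=S$ and $P=1$. In both cases $c\le L\le Ck$, and
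\begin{equation}\label{eq:substitute}
e^{-\eta k}\le P(v)^k\omega(Lv)\le1\quad(v\in I),\qquad\omega\ge e^k\quad\text{outside }LI.
\end{equation}

\emph{The feature map.} Take $Y=L^2(\Omega)$ and $\phi(v)=P(v)^ke_{Lv}$. Then $\mathcal Tg$ is the restriction of the function $U_g$ with
\[
\widehat{U_g}(Lv)=(2\pi)^{d/2}L^{-d}P(v)^kg(v)1_I(v).
\]
By \eqref{eq:substitute},
\begin{equation}\label{eq:Ug}
e^{-\eta k}\|g\|_2\le(L/2\pi)^{d/2}\|U_g\|_\omega\le\|g\|_2.
\end{equation}
Since $\lambda_{M+1}^{1/2}$ is the $M$-width of the image of the unit ball under $\mathcal T$, the upper bound gives $\lambda_{M+1}^{1/2}\le C\wid_M$.

Put $R=\sup_{x\in\Omega}|x|_1$. The Taylor polynomial of $v\mapsto e^{iLv\cdot x}$ of degree less than $\ell$ has error at most $(eRL/\ell)^\ell$ on $I\times\Omega$. For $\ell=\lceil\max\{e^2RL,k\}\rceil$, this is at most $e^{-k}$. Hence $E_n(\phi)\le C\wid_M$ for $n=k\deg P+\ell$, and $n\le C_2k$ with $C_2$ independent of $M$.

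\emph{The approximant.} Apply Theorem~\ref{thm:abstract} with the parameter $\min\{\eps,\eta/C_2\}$, and put $\xi_j=Lv_j$. For $u\in\mathbb B_{X_\omega}$, let $U$ be its extension of least norm. Define $g$ by $\widehat{U_g}=1_{LI}\widehat U$. Then $\|U-U_g\|_2\le e^{-k}\le\wid_M$ by \eqref{eq:substitute}, and $\|g\|_2\le Ce^{2\eta k}$ by \eqref{eq:Ug}. With $\alpha_j=\beta_j(g)P(v_j)^k$, we obtain
\[
\|u-\Phi\alpha\|_{L^2(\Omega)}\le C\wid_M^{1-3\eta},\qquad\Big(\sum_j\omega(\xi_j)^2|\alpha_j|^2\Big)^{1/2}\le|\beta(g)|\le CN^{-1/2}\wid_M^{-3\eta}.
\]

\emph{Stronger norms.} For every integer $m\ge1$,
\[
\|u-\Phi\alpha\|_{H^m(\Omega)}\le C_m\big(1+(1+L)^m|\alpha|_1\big)\le C_m\wid_M^{-4\eta}.
\]
On a Lipschitz domain, $\|f\|_{H^{\theta m}}\le C\|f\|_{L^2}^{1-\theta}\|f\|_{H^m}^\theta$ for $0<\theta<1$. Taking $\theta=\eps/2$ gives
\[
\|u-\Phi\alpha\|_{H^{\theta m}(\Omega)}\le C_m\wid_M^{1-\theta-4\eta}=C_m\wid_M^{1-\eps}.
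\]
Since $m$ is arbitrary, Sobolev embedding completes the proof.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Translating $\Omega$ multiplies each feature by a constant of modulus one. We may therefore assume $\overline{Q_{2h}}\subset\Omega$ for some $h>0$. Fix $g_0\in C_c^\infty(Q_h)$ with $\int g_0=1$. If $\mu$ is a probability measure on $\overline{Q_h}$, then $g=g_0*\mu$ is supported in $\Omega$, has integral one, and satisfies $\|g\|_2\le\|g_0\|_2$. Write $\widetilde g(\xi)=\int ge_\xi\dd x$. Testing against $ge_{-z}$ gives
\begin{equation}\label{eq:test}
\Big|t-\sum_j\alpha_j\widetilde g(\xi_j-z)\Big|\le\|g_0\|_2\,\|te_z-\Phi\alpha\|_{L^2(\Omega)}\qquad(t\in\C,\ z\in\R^d).
\end{equation}
Both weights below satisfy $\omega(\xi+\zeta)\le C\jp\zeta^C\omega(\xi)$. Multiplication by a fixed smooth cutoff shows that $c_0e_z/\omega(z)\in\mathbb B_{X_\omega}$, with $c_0>0$ independent of $z$.

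\begin{lemma}\label{lem:empty}
Let $A_1,\dots,A_J$ be disjoint Borel sets, with $J\ge4$, and draw $N$ points independently from a law $\nu$. Let $X$ be the number of sets with $\nu(A_i)\le2/J$ that contain no sample point. Then $\E X\ge\frac J2e^{-4N/J}$ and $\Pro(X\le\E X/2)\le4/\E X$.
\end{lemma}

\begin{proof}
At least $J/2$ sets have mass at most $2/J$. Each of them is empty with probability at least $(1-2/J)^N\ge e^{-4N/J}$. The events that two disjoint sets are empty are negatively correlated, since $1-x-y\le(1-x)(1-y)$. Hence $\operatorname{Var}X\le\E X$, and Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coef}]
Put $S=\kappa M^{1/d}$, with $\kappa>0$ so small that, for large $M$,
\begin{equation}\label{eq:kappa}
\Lambda\|g_0\|_2M^{-s/d}\le\frac{c_0}{2\omega(z)}\qquad(z\in Q_S).
\end{equation}
Let $\ell=\frac\kappa2\big(M\log M/(8N)\big)^{1/d}$. The cube $Q_S$ contains $J=\lfloor S/\ell\rfloor^d\ge8N/\log M$ disjoint cubes $A_i=z_i+Q_\ell$. The variable $X$ of Lemma~\ref{lem:empty} then has $\E X\ge4\sqrt M/\log M$.

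Let $k=\lfloor h\ell/e\rfloor$. Let $\mu$ be the $k$-fold convolution of the uniform law on $Q_{h/k}$, with $\mu=\delta_0$ if $k=0$. Since $|\sin t/t|\le1/|t|$, we have $|\widetilde g(\xi)|\le e^{-k}|\widetilde g_0(\xi)|$ outside $Q_\ell$. Define
\[
Z_i=\sum_{j=1}^N\frac{|\widetilde g(\xi_j-z_i)|^2}{Nq(\xi_j)\omega(\xi_j)^2}.
\]
Suppose that $A_i$ has mass at most $2/J$. Given that it is empty, each frequency has density at most $2q1_{A_i^c}$. Therefore
\[
\E[Z_i\mid A_i\text{ is empty}]\le2e^{-2k}\int\frac{|\widetilde g_0(\xi-z_i)|^2}{\omega(\xi)^2}\dd\xi\le\frac{C_0e^{-2k}}{\omega(z_i)^2}.
\]
Let $X'$ count those cubes counted by $X$ for which $Z_i>10C_0e^{-2k}\omega(z_i)^{-2}$. Markov's inequality gives $\E X'\le\E X/10$, and then $\Pro(X'\ge\E X/2)\le1/5$. For large $M$, Lemma~\ref{lem:empty} shows that $X>X'$ with probability at least $1/2$. On this event, some $i$ satisfies $Z_i\le10C_0e^{-2k}\omega(z_i)^{-2}$.

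Take $u=c_0e_{z_i}/\omega(z_i)$. If $\|u-\Phi\alpha\|_{L^2(\Omega)}\le\Lambda M^{-s/d}$, then \eqref{eq:test}, \eqref{eq:kappa}, and the Cauchy--Schwarz inequality give
\[
\frac{c_0}{2\omega(z_i)}\le\Big|\sum_j\alpha_j\widetilde g(\xi_j-z_i)\Big|\le|\alpha|_\omega Z_i^{1/2}.
\]
Hence $|\alpha|_\omega\ge ce^k$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
Put $z_k=(k^3,0,\dots,0)$ and
\[
\omega(\xi)=\min_{k\ge1}k^{1/4}\jp{\xi-z_k}^d.
\]
Then $\omega(\xi+\zeta)\le2^{d/2}\jp\zeta^d\omega(\xi)$. The set $\{\omega\le T\}$ is a finite union of balls, of total volume at most $C\sum_{k\le T^4}Tk^{-1/4}\le CT^4$. A dyadic decomposition gives $\int_{\{\omega\le T\}}\omega^{-2}\le CT^2$.

The width $\wid_M$ is the $(M+1)$th singular value of the map $f\mapsto(f/\omega)^\vee|_\Omega$ on $L^2(\R^d)$. On $L^2(\{\omega>T\})$ this map has norm at most $1/T$. On $L^2(\{\omega\le T\})$ it has Hilbert--Schmidt norm at most $CT$. Hence $\wid_M\le1/T+CTM^{-1/2}$, and $T=M^{1/4}$ gives $\wid_M\le CM^{-1/4}$.

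Let $J=\lceil8N/\log N\rceil$. The balls $z_k+B_{J^2}$, $J<k\le2J$, are disjoint. For large $N$, Lemma~\ref{lem:empty} shows that one of them contains no frequency with probability at least $1/2$. Let $z_k$ be its center, and put
\[
x_j=\frac{\pi(\xi_j-z_k)}{2|\xi_j-z_k|^2}\qquad(1\le j\le N).
\]
Let $\mu$ be the convolution of the measures $(\delta_{x_j}+\delta_{-x_j})/2$. It is supported in the ball of radius $\pi N/(2J^2)$, which lies in $Q_h$ for large $N$. The function $\widetilde g(\xi)$ contains the factor $\cos(\xi\cdot x_j)$, so $\widetilde g(\xi_j-z_k)=0$ for every $j$. By \eqref{eq:test}, the target $u=c_0e_{z_k}/\omega(z_k)$ satisfies, for every $\alpha$,
\[
\|u-\Phi\alpha\|_{L^2(\Omega)}\ge\frac{c_0}{\|g_0\|_2\,(2J)^{1/4}}\ge c\Big(\frac{\log N}N\Big)^{1/4}.\qedhere
\]
\end{proof}

\end{document}
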